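# A Sharp Regret Formula for High-Dimensional Distributed Online Convex Optimization over $b$-Bit Links

Claude

*Autonomous unpublished manuscript*

## Abstract

We study $N$ agents that face $\mu$-strongly convex losses ($\mu\ge0$) with gradients bounded by $G$, on a convex set $\mathcal K$ of diameter $D$, over links that carry $b$ bits per round. The adversary observes the decisions. The agents know the graph and share random bits. We determine the minimax regret, including its leading constant, when bandwidth is the bottleneck. Let $\lambda$ be the edge connectivity, $C=\lambda b\ln2$, and $V_j(\mathcal K)$ the intrinsic volumes of $\mathcal K$. For all sufficiently large horizons $T$, the minimax regret is

$$(1\pm\varepsilon)\,\frac{2NG^2}{\mu C}\,\ln\sum_{j=0}^dV_j(\mathcal K)\left(\frac{\mu\sqrt{CT}}{2\sqrt\pi\,G}\right)^{j},$$

read as a limit when $\mu=0$. This holds provided that the stable dimension of $\mathcal K$ is large compared with $C$ times the network latency, $N$ is large, $\lambda$ equals the minimum degree, and $\mu D/G$ is small. Under the same dimension condition, the formula is correct within an absolute factor on every connected graph when $\mu D\le G/8$. It covers the whole passage from $\sqrt T$ regret to $\ln T$ regret.

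## 1 Introduction

In distributed online convex optimization, each agent of a network sees its own stream of losses and is judged on the sum of all streams [2]. High-dimensional decisions make the required messages expensive. Tu et al. [1] combined online gradient descent with the difference compression of [3] and showed that the $\sqrt T$ and $\ln T$ rates survive any $\omega$-contractive compressor; see also [4]. They measured regret against transmitted bits experimentally, and noted that their theoretical parameters are conservative.

Later work improved the dependence on $\omega$ and on the spectral gap $\rho$ [6, 7]. The best bounds, due to Yang et al. [8], extend the uncompressed rates of [5]. Up to logarithms, they match the lower bounds of [6], which are proved for a compressor that drops whole messages on a cycle. A $b$-bit contractive compressor has $\omega=O(b/d)$ [9], so these guarantees lose a factor $\sqrt{d/b}$ or $d/b$. Factors of the same order appear for bit-limited online learning with one active agent per round [10] and for stochastic optimization with quantized oracles [11].

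These are order bounds, and they see the decision set only through its diameter and dimension. They leave open the question behind the experiments of [1]: *for a given decision set, curvature and bit rate, how much regret is unavoidable, whatever the compressor and the algorithm?* We answer it to leading order in the bandwidth-limited regime. Our contributions are as follows.

- We give an algorithm whose regret is at most $(1+\varepsilon)$ times the formula above, plus a dimension-free latency term. This holds for every compact convex set, connected graph, curvature and horizon (Theorem 1).
- We prove a lower bound of the same form, for every algorithm and every sufficiently large side of a cut, against an adversary that observes the decisions (Theorem 2).
- We show that the two bounds agree, constant included, under the conditions in the abstract (Theorem 3). The required horizon can be chosen independently of $\mu$. Convex and strongly convex losses are therefore two ends of one formula, and every intrinsic volume enters between them.

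Table 1: Regret bounds. The first three rows concern gossip with a given compressor. The last row concerns arbitrary protocols under the conditions of Theorem 3(i). Its right entry is for fixed $\mu>0$ and $\mathcal K$ with nonempty interior. Here $w(\mathcal K)$ is the Gaussian width.

| | Convex | Strongly convex |
|---|---|---|
| [1] | $O((\omega^{-2}\rho^{-4}N^{1/2}+\omega^{-4}\rho^{-8})N\sqrt T)$ | $O((\omega^{-2}\rho^{-4}N^{1/2}+\omega^{-4}\rho^{-8})N\ln T)$ |
| [6, 7] | $\tilde O(\omega^{-1/2}\rho^{-1}N\sqrt T)$ | $\tilde O(\omega^{-1}\rho^{-2}N\ln T)$ |
| [8] | $\tilde O(\omega^{-1/2}\rho^{-1/4}N\sqrt T)$ | $\tilde O(\omega^{-1}\rho^{-1/2}N\ln T)$ |
| This paper, upper and lower | $(1\pm\varepsilon)NG\,w(\mathcal K)\sqrt{2T/C}$ | $(1\pm\varepsilon)\dfrac{NG^2d}{\mu C}\ln T$ |

Several tools come from elsewhere. The sum of the intrinsic volumes is the Wills functional [12]. Mourtada [13] showed that its logarithm is the minimax regret of Gaussian sequential probability assignment, a problem without communication constraints. Gaussian-smoothed and heat-equation potentials appear in [14, 15], and the use of curvature to offset noise follows [16]. Random codebooks are classical and were used for unbiased gradient compression in [17]. Our lower bound adapts the volume argument behind data-rate theorems in control [18, 19].

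## 2 Regret Upper Bound

### 2.1 Problem formulation

The agents form a connected undirected graph with vertex set $\mathcal V$, where $|\mathcal V|=N\ge2$. Round $t$ has three steps.

1. Each agent $i$ chooses $x_i^t\in\mathcal K$.
2. The adversary chooses losses $f_i^t$, and agent $i$ learns $f_i^t$.
3. Each agent sends a string of $b\ge1$ bits to each neighbor.

**Assumption 1.** The agents know the graph and all parameters, and they share random bits. The adversary sees all decisions up to and including the current round, but not the messages or the random bits.

**Assumption 2.** The set $\mathcal K\subset\mathbb R^d$ is compact and convex, contains $0$, and has diameter $D>0$.

**Assumption 3.** Each $f_i^t$ is $\mu$-strongly convex on $\mathcal K$, where $\mu\ge0$, and has subgradients of norm at most $G$ there. In particular $\mu D\le2G$.

As in [1], the regret of agent $j$ is

$$\mathrm R(j,T)=\sum_{t=1}^T\sum_{i=1}^Nf_i^t(x_j^t)-\min_{u\in\mathcal K}\sum_{t=1}^T\sum_{i=1}^Nf_i^t(u).$$

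The minimax regret is $\mathrm R^*(T)=\inf_{\text{algorithm}}\sup_{\text{adversary}}\max_j\mathbb E\,\mathrm R(j,T)$.

Throughout, $Z$ is a standard Gaussian vector. The Gaussian width is $w(\mathcal K)=\mathbb E\max_{u\in\mathcal K}\langle Z,u\rangle$, and the stable dimension is $d_{\mathcal K}=w(\mathcal K)^2/D^2\le d$. The intrinsic volumes are defined by Steiner's formula $\mathrm{vol}(\mathcal K+r\mathcal B_d)=\sum_jV_j(\mathcal K)\,\mathrm{vol}(\mathcal B_{d-j})\,r^{d-j}$, where $\mathcal B_m$ is the unit ball of $\mathbb R^m$. Define

$$\mathcal W(r)=\sum_{j=0}^dV_j(\mathcal K)\Big(\frac r{\sqrt{2\pi}}\Big)^j,\qquad F(\mu,v,T)=\frac v\mu\ln\mathcal W\Big(\mu\sqrt{T/v}\Big), \tag{1}$$

with the limiting value $F(0,v,T)=w(\mathcal K)\sqrt{vT}$. Error terms are measured by

$$\mathcal E(\Lambda)=\min\Big\{D\sqrt{\Lambda T},\ \frac\Lambda\mu\ln\Big(3+\frac{\mu^2D^2T}\Lambda\Big)\Big\}, \tag{2}$$

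where the second entry is $+\infty$ if $\mu=0$. The quantity $\mathcal E(hG^2)$ is the usual dimension-free regret of a single learner with feedback delay $h$.

Replace each edge by two opposite arcs. The graph has a *$(k,h)$-packing* if every vertex is the root of $k$ arc-disjoint spanning out-trees of depth at most $h$. Breadth-first search gives a $(1,\mathrm{diam})$-packing. Edmonds' branching theorem [20] states that a $\lambda$-edge-connected graph has $\lambda$ such out-trees from any root, so it gives a $(\lambda,N-1)$-packing. By pipelining, a $(k,h)$-packing lets any one agent deliver $kb(L-h)$ bits to all agents in $L$ rounds.

### 2.2 Algorithm design

Both of our bounds use one potential. For parameters $(\mu,v,\kappa,T)$ with $v,\kappa>0$, and for $\tau\in[0,T]$, let

$$\varphi(s)=\max_{u\in\mathcal K}\Big\{\langle s,u\rangle-\frac{\mu T+\kappa}2\|u\|^2\Big\},\qquad P_\tau(s)=\frac v\mu\ln\mathbb E\exp\Big(\frac\mu v\varphi\big(s+\sqrt{v(T-\tau)}\,Z\big)\Big). \tag{3}$$

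For $\mu=0$, let $P_\tau(s)=\mathbb E\varphi(s+\sqrt{v(T-\tau)}Z)$.

Fix a $(k,h)$-packing and $\varepsilon\in(0,1]$, and put $C=kb\ln2$ and $v=2G^2/C$. Time is divided into blocks of length $L=c_\varepsilon h$, and each block is summarized by one of $M=2^{kb(L-h)}$ codewords. Let $X_M$ be the maximum of $M$ independent standard normal variables. We have $\ln M=CL(1-1/c_\varepsilon)\ge(c_\varepsilon-1)\ln2$. By Fact 3, an integer $c_\varepsilon$ depending only on $\varepsilon$ therefore ensures $(\mathbb EX_M)^2\ge2CL/(1+\varepsilon)$. Set

$$\alpha^2=\frac{(1+\varepsilon)vL}4,\qquad\nu=\frac{\mu L}2,\qquad B=\lfloor T/L\rfloor,$$

so that $\alpha\,\mathbb EX_M\ge LG$.

**The compressor.** Given $g$ with $\|g\|\le LG$, let $e=g/\|g\|$, or any unit vector if $g=0$. Draw shared independent standard Gaussian vectors $z_1,\dots,z_M$, and a sign $\chi$ with mean $\|g\|/(\alpha\mathbb EX_M)$. Transmit the index $J=\arg\max_m\chi\langle z_m,e\rangle$. The decoded vector is $Q(g)=\alpha z_J$.

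**Algorithm 1.** Let $P$ be the potential (3) with parameters $(\mu/2,\alpha^2/L,\kappa,BL)$, where $\kappa$ is given by Fact 6(ii) with $\Lambda=LG^2$. Put $\bar P_n(s)=\mathbb EP_{nL}(s+\alpha Z)$. In block $n=1,\dots,B$:

1. Every agent plays $x_n=\nabla\bar P_n(\hat s_n)$, where $\hat s_n=\nu\sum_{m\le n-1}x_m+\sum_{m\le n-2}\hat g_m$.
2. Agent $i$ accumulates $g_{i,n}=-\sum_{t\in\text{block }n}\nabla f_i^t(x_n)$.
3. If $n\ge2$, a shared uniformly random agent $I$ compresses $g_{I,n-1}$ with fresh randomness and delivers the index to everyone during the block. All agents set $\hat g_{n-1}=Q(g_{I,n-1})$.

In the last $T-BL$ rounds, every agent plays $0$.

### 2.3 Regret analysis

**Theorem 1.** *Suppose Assumptions 1–3 hold and the graph has a $(k,h)$-packing. Let $C=kb\ln2$ and $\varepsilon\in(0,1]$. For every $T$ and every $j\in\mathcal V$, Algorithm 1 satisfies*

$$\frac1N\mathbb E\,\mathrm R(j,T)\le(1+\varepsilon)\,F\Big(\mu,\frac{2G^2}C,T\Big)+28c_\varepsilon\,\mathcal E(hG^2).$$

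**Remark 1.** The compressor adds Gaussian noise of variance about $v/4$ per coordinate and round. This noise is paid for twice: it disturbs the decisions, and it changes the best comparator. We give half of the curvature to each cost. The identity $2F(\mu/2,v/4,T)=F(\mu,v,T)$ then produces the constant.

**Remark 2.** With $k=1$, an agent sends the same string to all its children, so the broadcast model of [1] suffices. Since $\mathcal K$ lies in a ball of radius $D$ and in a cube of side $D$, Theorem 1 gives $O(NGD\sqrt{(\mathrm{diam}+d/b)T})$ for convex losses. For fixed $\mu>0$ and large $T$, it gives $O(NG^2\mu^{-1}(\mathrm{diam}+d/b)\ln T)$. The network and compression costs thus add, whereas they multiply in [1, 6–8]. Those methods, however, need neither routing nor shared randomness.

## 3 Regret Lower Bound

For $\emptyset\ne A\subsetneq\mathcal V$, let $C_A$ be $b\ln2$ times the number of edges leaving $A$.

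**Theorem 2.** *Suppose Assumptions 1 and 2 hold. Let $j\notin A$ and $\varepsilon\in(0,1)$, and suppose that*

$$\theta:=\frac{|A|}N-\varepsilon-\frac{2\mu D}G>0.$$

*Let $\ell$ be the least positive integer with $d\ln(1+\ell/\varepsilon)\le\varepsilon C_A\ell$, and let $T\ge\ell$. For every algorithm, some adversary satisfying Assumption 3 forces*

$$\frac1N\mathbb E\,\mathrm R(j,T)\ge\frac{\theta^2}{1+\varepsilon}F\Big(\mu,\frac{2G^2}{C_A},T\Big)-3\,\mathcal E\Big(\frac{2G^2}{C_A}\Big)-15\,\ell d^{3/2}GD.$$

**Remark 3.** Here is the idea, with lower-order factors suppressed. The adversary moves the cumulative negative gradient $S$ in the direction of the tracking error $\nabla P_\tau(S)-x_j^t$. This motion expands volume at rate $G\Delta P_\tau/\|\text{error}\|$, while the cut can resolve volume only at rate $C_A$. The error is therefore at least $G\Delta P_\tau/C_A$ on average, which costs $G^2\Delta P_\tau/C_A$ per round. This is exactly the diffusion term in the equation solved by $P$ when $v=2G^2/C_A$.

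**Remark 4.** The theorem allows interaction, unlimited memory and arbitrary encoders. Against a deterministic algorithm, it yields a fixed loss sequence. It makes no claim about randomized algorithms facing an oblivious adversary.

## 4 Minimax Regret

Let $\lambda$ be the edge connectivity. Put $C=\lambda b\ln2$ and $F=F(\mu,2G^2/C,T)$. Let the *latency* $h\le N-1$ be the least depth of a $(\lambda,h)$-packing.

**Theorem 3.** *For every $\varepsilon\in(0,1)$ there is a constant $c$, depending only on $\varepsilon$, with the following property. Suppose Assumptions 1–3 hold and $d_{\mathcal K}\ge c\,Ch$. Then there is a $T_0$, independent of $\mu$, such that for all $T\ge T_0$:*

*(i) (Sharp constant) If $\lambda$ equals the minimum degree, $N\ge c$ and $\mu D\le G/c$, then*

$$(1-\varepsilon)NF\le\mathrm R^*(T)\le(1+\varepsilon)NF.$$

*(ii) (Every connected graph) If $\mu D\le G/8$, then $NF/20\le\mathrm R^*(T)\le(1+\varepsilon)NF$.*

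The degree condition in (i) holds for trees, rings, grids, hypercubes and complete graphs. Three evaluations of $F$ show what the formula says.

**Convex losses.** For $\mu=0$, we have $F=G\,w(\mathcal K)\sqrt{2T/C}$. Only the first intrinsic volume matters.

**Fixed curvature.** If $\mu>0$ is fixed and $\mathcal K$ has nonempty interior, the top term of $\mathcal W$ dominates. Then $F\sim\frac{G^2d}{\mu C}\ln T$, and the shape of $\mathcal K$ disappears from the leading term.

**The transition.** If $\mu$ is a multiple of $T^{-1/2}$, a common scale for regularization, then $F/\sqrt T$ is constant and involves every $V_j(\mathcal K)$. For a box with side lengths $l_1,\dots,l_d$, the polynomial $\mathcal W$ factors and

$$F=\frac{2G^2}{\mu C}\sum_{i=1}^d\ln\Big(1+\frac{\mu l_i\sqrt{CT}}{2\sqrt\pi\,G}\Big).$$

Side $i$ contributes $\sqrt T$ regret until $T$ is of order $G^2/(\mu^2l_i^2C)$, and logarithmic regret afterwards.

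## 5 Conclusions

When bandwidth is the bottleneck, and under the conditions of Theorem 3, the minimax regret is a rescaled logarithm of the Wills functional of the decision set. The result has several limitations.

- Our bound on $T_0$ is large. For fixed $\mu$, it can be exponential in a power of $d$.
- Algorithm 1 evaluates Gaussian integrals and searches a codebook, and we do not analyze its running time.
- The exact constant remains open for small networks, for graphs whose minimum cut is smaller than the minimum degree, for $\mu D$ comparable to $G$, and for the bandit feedback models of [1].

## A Basic Inequalities

**Fact 1** (Hadwiger's formula in Gaussian form [12])**.** *We have $V_0=1$, $V_1(\mathcal K)=\sqrt{2\pi}\,w(\mathcal K)$, and*

$$\mathcal W(r)=\mathbb E\exp\max_{u\in r\mathcal K}\big\{\langle Z,u\rangle-\|u\|^2/2\big\}.$$

**Fact 2** (Prékopa [21])**.** *If $H(s,y)$ is jointly concave, then $s\mapsto\ln\int\exp H(s,y)\,dy$ is concave.*

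**Fact 3** (Gaussian maxima)**.** *We have $\mathbb EX_M/\sqrt{2\ln M}\to1$ as $M\to\infty$, and $\mathbb EX_M^2\le2\ln M+1$.*

**Fact 4** (Gaussian integration by parts)**.** *Let $\tilde\psi(s)=\mathbb E\psi(s+\sigma Z)$. If $|\psi|\le K$, then $\|\nabla\tilde\psi\|\le K/\sigma$ and $|\Delta\tilde\psi|\le K\sqrt{2d}/\sigma^2$. If $\psi$ is $K$-Lipschitz, then $|\Delta\tilde\psi|\le K\sqrt d/\sigma$.*

**Fact 5** ([22] and [23, Theorem 11.3.3])**.** *Let $\Gamma$ be a $j\times d$ standard Gaussian matrix. Then*

$$V_j(\mathcal K)=\frac{(2\pi)^{j/2}\,\mathbb E\,\mathrm{vol}(\Gamma\mathcal K)}{j!\,\mathrm{vol}(\mathcal B_j)}.$$

*There is an absolute constant $c_1\in(0,1]$ such that, for $1\le j\le c_1d_{\mathcal K}$, the set $\Gamma\mathcal K$ contains a ball of radius $w(\mathcal K)/2$ with probability at least $0.99$.*

**Fact 6.** *Let $c\ge1$.*

*(i) $F$ is nondecreasing in $T$. Also $F(\mu,cv,T)\le cF(\mu,v,T)$ and $2F(\mu/2,v/4,T)=F(\mu,v,T)$.*

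*(ii) Some $\kappa>0$ satisfies $\kappa D^2+\Lambda\int_0^T\frac{d\tau}{\mu\tau+\kappa}\le2\mathcal E(\Lambda)$.*

*(iii) $\mathcal E$ is nondecreasing, and $\frac{\sqrt c}2\mathcal E(\Lambda)\le\mathcal E(c\Lambda)\le c\,\mathcal E(\Lambda)$.*

*Proof.* Part (i) follows from (1), since $\mathcal W$ is nondecreasing. For (ii), take $\kappa=\sqrt{\Lambda T}/D$ or $\kappa=\Lambda/(\mu D^2)$. For (iii), treat the two entries of (2) separately, using $\ln(3+y)\le(1+\ln c)\ln(3+y/c)$ and $1+\ln c\le2\sqrt c$. □

## B Proofs of Section 2

**Lemma 1.** *Let $P$ be given by (3), and put $a_\tau=1/(\mu\tau+\kappa)$.*

*(i) $P_\tau$ is convex. Its gradient takes values in $\mathcal K$ and is $a_\tau$-Lipschitz.*

*(ii) For $\tau<T$, $P$ is smooth and*

$$\partial_\tau P+\frac v2\Delta P+\frac\mu2\|\nabla P\|^2=0. \tag{4}$$

*(iii) For $s,x\in\mathbb R^d$ and $0<\delta\le T-\tau$,*

$$\mathbb EP_{\tau+\delta}\big(s+\mu\delta x+\sqrt{v\delta}Z\big)-\frac{\mu\delta}2\|x\|^2\le P_\tau(s).$$

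*(iv) $F(\mu,v,T)-\kappa D^2/2\le P_0(0)\le F(\mu,v,T)$.*

*Proof.* The function $\varphi$ is convex, and $\nabla\varphi(s)$ is the projection of $a_Ts$ onto $\mathcal K$. Moreover, $\varphi(s)-a_T\|s\|^2/2=-\mathrm{dist}(a_Ts,\mathcal K)^2/(2a_T)$ is concave. When $\mu=0$, all claims follow from these properties and the heat equation. So let $\beta=\mu/v>0$.

(i) Convexity follows from Hölder's inequality. The gradient $\nabla P_\tau$ is a weighted average of values of $\nabla\varphi$, so it lies in $\mathcal K$. For $\tau<T$, put $\sigma^2=v(T-\tau)$. Then $\beta\sigma^2=1/a_T-1/a_\tau$, and completing the square gives

$$\frac{\|y-s\|^2}{2\sigma^2}-\frac{\beta a_T}2\|y\|^2+\frac{\beta a_\tau}2\|s\|^2=\frac{\|a_Ty-a_\tau s\|^2}{2\sigma^2a_Ta_\tau}.$$

Hence $\exp(\beta P_\tau(s)-\beta a_\tau\|s\|^2/2)$ is proportional to

$$\int\exp\Big(\beta\big(\varphi(y)-\tfrac{a_T}2\|y\|^2\big)-\frac{\|a_Ty-a_\tau s\|^2}{2\sigma^2a_Ta_\tau}\Big)dy.$$

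The exponent is jointly concave. By Fact 2, $P_\tau-a_\tau\|\cdot\|^2/2$ is concave. Together with convexity, this gives the Lipschitz bound.

(ii) The function $\exp(\beta P)$ solves the backward heat equation with variance $v$ per unit time. Taking logarithms gives (4).

(iii) Put $c=\mu\delta x/\sqrt{v\delta}$. The semigroup property and a Gaussian shift give

$$\exp(\beta P_\tau(s))=\mathbb E\exp\Big(\beta P_{\tau+\delta}\big(s+\mu\delta x+\sqrt{v\delta}Z\big)-\langle c,Z\rangle-\tfrac12\|c\|^2\Big).$$

Apply Jensen's inequality and note that $\|c\|^2/\beta=\mu\delta\|x\|^2$.

(iv) If $\kappa$ is replaced by $0$, Fact 1 with $r=\mu\sqrt{T/v}$ gives $P_0(0)=F(\mu,v,T)$. The term containing $\kappa$ lowers $\varphi$ by between $0$ and $\kappa D^2/2$. □

**Lemma 2.** *Fix $g_1,\dots,g_N$ of norm at most $LG$, and let $\bar g$ be their average. Let $I$ be uniform on $\mathcal V$ and $\xi=Q(g_I)-\bar g$. Then $\mathbb E\xi=0$. For every convex $\psi$ with $a$-Lipschitz gradient and every $s$,*

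$$\mathbb E\psi(s\pm\xi)\le\mathbb E\psi(s+\alpha Z)+2aL^2G^2. \tag{5}$$

*Proof.* Condition on $I$, and let $e$ be the direction of $g_I$. The index $J$ depends only on $\chi$ and on the components of the codewords along $e$. Therefore

$$Q(g_I)=\alpha\chi Xe+\alpha Z^\perp,$$

where $X$ has the law of $X_M$, the vector $Z^\perp$ is standard Gaussian on $e^\perp$, and $\chi,X,Z^\perp$ are independent. The conditional mean is $g_I$, so $\mathbb E\xi=0$.

Let $\zeta$ be an independent standard normal variable. Then $Z=Z^\perp+\zeta e$ is standard Gaussian and independent of $p=\alpha\chi Xe-\bar g$, also after averaging over $I$. Jensen's inequality in $\zeta$ and the symmetry of $Z$ give $\mathbb E\psi(s\pm\xi)\le\mathbb E\psi(s\pm p+\alpha Z)$. We have $\mathbb Ep=0$ and, by Fact 3,

$$\mathbb E\|p\|^2\le\alpha^2(2\ln M+1)\le(1+\varepsilon)L^2G^2\Big(1+\frac1{2CL}\Big)\le4L^2G^2.$$

The smoothness of $\psi$ now gives (5). □

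**Proof of Theorem 1**

The last $T-BL$ rounds contribute at most $\min\{L,T\}GD\le2\mathcal E(LG^2)$ to $\mathrm R(j,T)/N$, because $\mu D\le2G$. We may thus assume $B\ge1$. By Lemma 1(i), every $x_n$ lies in $\mathcal K$.

Let $g_n=\frac1N\sum_ig_{i,n}$ and $\xi_n=\hat g_n-g_n$, with $g_0=\xi_0=0$. By strong convexity, the contribution of the $B$ blocks is at most

$$\max_{u\in\mathcal K}\sum_{n=1}^B\big(\langle g_n,u-x_n\rangle-\nu\|u-x_n\|^2\big)\le U\big((g_n+\xi_{n-1})_n\big)+U\big((-\xi_{n-1})_n\big), \tag{6}$$

where

$$U\big((y_n)_n\big)=\max_{u\in\mathcal K}\sum_{n=1}^B\Big(\langle y_n,u-x_n\rangle-\frac\nu2\|u-x_n\|^2\Big).$$

For either sequence $(y_n)$, define $s_0=0$ and $s_n=s_{n-1}+\nu x_n+y_n$. Expanding the squares gives

$$U\le P_{BL}(s_B)+\frac{\kappa D^2}2-\sum_{n=1}^B\Big(\langle y_n,x_n\rangle+\frac\nu2\|x_n\|^2\Big). \tag{7}$$

The gradients of $P_{nL}$ and $\bar P_n$ are $A_n$-Lipschitz, where $A_n=1/(n\nu+\kappa)$. Lemma 1(iii), with the parameters of Algorithm 1, reads

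$$\bar P_n(s+\nu x)-\frac\nu2\|x\|^2\le P_{(n-1)L}(s). \tag{8}$$

Let $\mathbb E_n$ denote expectation given all losses up to the end of block $n$ and the randomness used for $\hat g_1,\dots,\hat g_{n-2}$. The vectors $s_{n-1}$, $x_n$, $g_n$ and $g_{i,n-1}$ are then fixed. The randomness used for $\hat g_{n-1}$ first affects a decision in block $n+1$. By Assumption 1, it is independent of the conditioning, so Lemma 2 applies to $\xi_{n-1}$. Inequality (5) also holds for $\xi_0=0$, by Jensen's inequality.

For $y_n=-\xi_{n-1}$, this gives

$$\mathbb E_n\big[P_{nL}(s_n)-\langle y_n,x_n\rangle\big]\le\bar P_n(s_{n-1}+\nu x_n)+2A_nL^2G^2.$$

For $y_n=g_n+\xi_{n-1}$, we have $s_{n-1}=\hat s_n+g_{n-1}$. Since $\nu D\le LG$,

$$\|\nabla\bar P_n(s_{n-1}+\nu x_n)-x_n\|\le A_n\|g_{n-1}+\nu x_n\|\le2A_nLG.$$

By (5) and the smoothness of $\bar P_n$,

$$\begin{aligned}\mathbb E_n\big[P_{nL}(s_n)-\langle y_n,x_n\rangle\big]&\le\bar P_n(s_{n-1}+\nu x_n+g_n)-\langle g_n,x_n\rangle+2A_nL^2G^2\\&\le\bar P_n(s_{n-1}+\nu x_n)+\tfrac92A_nL^2G^2.\end{aligned}$$

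In both cases, apply (8) and telescope in (7). The expectation of (6) is at most

$$2P_0(0)+\kappa D^2+\tfrac{13}2L^2G^2\sum_{n=1}^BA_n.$$

By Lemma 1(iv) and Fact 6(i),

$$2P_0(0)\le2F\big(\mu/2,(1+\varepsilon)v/4,BL\big)\le(1+\varepsilon)F(\mu,v,T).$$

Also $L\sum_nA_n\le2\int_0^Td\tau/(\mu\tau+\kappa)$, so the other two terms total at most $26\,\mathcal E(LG^2)$. Adding the last rounds and using $\mathcal E(LG^2)\le c_\varepsilon\mathcal E(hG^2)$ completes the proof. □

## C Proofs of Section 3

Our adversary does not use the algorithm's random bits. We condition on them and treat the algorithm as deterministic. Set

$$v=\frac{2\theta^2G^2}{(1+\varepsilon)C_A}\le3G^2,\qquad G_1=\theta G+\mu D\le G,\qquad\sigma=8\ell Gd,\qquad\eta=\frac DT.$$

Let $\kappa=\kappa_0+\sigma\sqrt d/D$, where $\kappa_0$ is given by Fact 6(ii) with $\Lambda=v$. Let $P$ be the potential (3) with parameters $(\mu,v,\kappa,T)$, and define

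$$\tilde P_\tau(s)=\mathbb EP_\tau(s+\sigma Z),\qquad q_\tau(s)=\Delta\tilde P_\tau(s).$$

The function $\tilde P_\tau$ inherits Lemma 1(i). The total variance of $\nabla P_\tau(s+\sigma Z)$ is at most $a_\tau^2\sigma^2d$, so (4) implies

$$\partial_\tau\tilde P_\tau\ge-\frac v2q_\tau-\frac\mu2\|\nabla\tilde P_\tau\|^2-\frac\mu2a_\tau^2\sigma^2d. \tag{9}$$

**The adversary.** Divide the $T$ rounds into epochs with lengths between $\ell$ and $2\ell$. The adversary maintains a state $S_\tau$ in continuous time, with $S_0=0$. Round $t$ corresponds to $\tau\in[t-1,t]$. After seeing $x=x_j^t$, the adversary proceeds as follows.

1. If round $t$ opens an epoch, it adds to the state an independent vector $\zeta$, uniform in the ball of radius $\varepsilon G$.
2. It runs the following flow for one unit of time:

$$\frac{dS}{d\tau}=\mathbf V_\tau(S):=G_1\frac{y-x}m,\qquad y=\nabla\tilde P_\tau(S),\qquad m=\sqrt{\|y-x\|^2+\eta^2}. \tag{10}$$

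Let $g^t$ be the total displacement in round $t$. The losses are

$$f_i^t(u)=\frac\mu2\|u\|^2-\frac N{|A|}\langle g^t,u\rangle\quad(i\in A),\qquad f_i^t(u)=\frac\mu2\|u\|^2\quad(i\notin A).$$

We have $\|g^t\|\le\varepsilon G+G_1\le\frac{|A|}N(G-\mu D)$, so Assumption 3 holds. Agents outside $A$ receive fixed losses. Hence the decisions of agent $j$ are determined by the bits that leave $A$.

For the next two lemmas, fix an epoch of length $n$ that starts at time $\tau_0$, and condition on the history before it. Let $S^0$ be the state before the jump, and put $q^0=q_{\tau_0}(S^0)$ and $a^0=a_{\tau_0}$.

**Lemma 3.** *Throughout the epoch, $|q_\tau(S_\tau)-q^0|\le a^0$.*

*Proof.* We have $0\le\Delta P_\tau\le da^0$, and $\|\nabla P_\tau\|^2$ is $2Da^0$-Lipschitz. Fact 4 and equation (4) give

$$\|\nabla q_\tau\|\le\frac{da^0}\sigma,\qquad|\partial_\tau q_\tau|\le a^0\Big(\frac{3G^2d^{3/2}}{\sigma^2}+\frac{G\sqrt d}\sigma\Big),$$

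where we used $v\le3G^2$ and $\mu D\le G$. The state moves by at most $2nG$, and $\sigma\ge4nGd$. The spatial change in $q$ is thus at most $a^0/2$, and the temporal change is at most $7a^0/16$. □

The next lemma is the only place where the bandwidth enters.

**Lemma 4.** *With integrals taken over the epoch,*

$$\theta G\,\mathbb E\int m\,d\tau\ge\frac{nv}2(q^0-2a^0).$$

*Proof.* Everything in the epoch is a function of $\zeta$. Partition the ball of radius $\varepsilon G$ according to the bits that leave $A$ during the epoch. There are at most $\exp(C_An)$ parts.

On each part, the decisions of agent $j$ are fixed. The map from $\zeta$ to the final state is therefore the restriction of a single diffeomorphism, namely the flow of (10) for these decisions. By Liouville's formula, its Jacobian determinant is $\exp\int\operatorname{div}\mathbf V_\tau(S_\tau)\,d\tau$. Its image lies in the ball of radius $(\varepsilon+n)G$ around $S^0$. Change variables on each part and add the results:

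$$\mathbb E\exp\int\operatorname{div}\mathbf V_\tau(S_\tau)\,d\tau\le\exp(C_An)\,(1+n/\varepsilon)^d.$$

The ratio $\ln(1+n/\varepsilon)/n$ decreases in $n$, and $n\ge\ell$. Jensen's inequality and the definition of $\ell$ give

$$\mathbb E\int\operatorname{div}\mathbf V_\tau(S_\tau)\,d\tau\le(1+\varepsilon)C_An. \tag{11}$$

Let $H=\nabla^2\tilde P_\tau(S_\tau)$, so that $0\preceq H\preceq a^0I$. By differentiation and Lemma 3,

$$\operatorname{div}\mathbf V_\tau=\frac{G_1}m\Big(\operatorname{tr}H-\frac{(y-x)^\top H(y-x)}{m^2}\Big)\ge\frac{G_1(q^0-2a^0)}m.$$

If $q^0\le2a^0$, the lemma is trivial. Otherwise, (11) and $G_1\ge\theta G$ give

$$\mathbb E\int\frac{d\tau}m\le\frac{(1+\varepsilon)C_An}{\theta G(q^0-2a^0)}.$$

By the Cauchy–Schwarz inequality, $\mathbb E\int m\,d\tau\cdot\mathbb E\int m^{-1}d\tau\ge n^2$. The claim follows from the definition of $v$. □

**Proof of Theorem 2**

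Write $x_\tau=x_j^t$ during round $t$, and define

$$Y_\tau=\tilde P_\tau(S_\tau)-\int_0^\tau\langle x_{\tau'},dS_{\tau'}\rangle+\frac\mu2\int_0^\tau\|x_{\tau'}\|^2d\tau',$$

where $dS$ includes the jumps. For our losses,

$$\frac{\mathrm R(j,T)}N=\max_{u\in\mathcal K}\Big\{\langle S_T,u\rangle-\frac{\mu T}2\|u\|^2\Big\}+\sum_{t=1}^T\Big(\frac\mu2\|x_j^t\|^2-\langle g^t,x_j^t\rangle\Big).$$

The maximum is at least $\varphi(S_T)$, and smoothness gives $\tilde P_T\le\varphi+\sigma^2d/(2\kappa)$. Convexity gives $\tilde P_0(0)\ge P_0(0)$. Together with Lemma 1(iv), we obtain

$$\frac{\mathrm R(j,T)}N\ge Y_T-\frac{\sigma^2d}{2\kappa},\qquad Y_0\ge F(\mu,v,T)-\frac{\kappa D^2}2. \tag{12}$$

Each jump has mean zero given the current decision and the past. Since $\tilde P_\tau$ is convex, jumps do not decrease $\mathbb EY$.

Along the flow, $\langle y-x,\mathbf V_\tau\rangle\ge G_1(m-\eta)$. Since $x,y\in\mathcal K$, we also have $\|x\|^2-\|y\|^2\ge-2Dm$. Therefore (9) yields

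$$\frac{dY}{d\tau}=\partial_\tau\tilde P_\tau+\langle y-x,\mathbf V_\tau\rangle+\frac\mu2\|x\|^2\ge\theta Gm-\frac v2q_\tau(S_\tau)-G\eta-\frac\mu2a_\tau^2\sigma^2d.$$

By Lemmas 3 and 4, the first two terms on the right contribute at least $-\frac32vna^0$ in expectation over each epoch. Since $a_\tau$ is nonincreasing,

$$\sum_{\text{epochs}}na^0\le\int_0^Ta_\tau\,d\tau+\frac{2\ell}\kappa.$$

Moreover, $\int_0^T\mu a_\tau^2\,d\tau\le1/\kappa$ and $G\eta T=GD$. Combining these estimates with (12),

$$\frac{\mathbb E\,\mathrm R(j,T)}N\ge F(\mu,v,T)-\frac{\kappa D^2}2-\frac{3v}2\int_0^Ta_\tau\,d\tau-\frac{3v\ell}\kappa-\frac{\sigma^2d}\kappa-GD.$$

By the choice of $\kappa$, the subtracted terms total at most

$$3\mathcal E(v)+\tfrac32\sigma\sqrt d\,D+3GD\le3\mathcal E(v)+15\,\ell d^{3/2}GD.$$

Finally, Fact 6 gives $\mathcal E(v)\le\mathcal E(2G^2/C_A)$ and $F(\mu,v,T)\ge\frac{\theta^2}{1+\varepsilon}F(\mu,2G^2/C_A,T)$. □

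## D Proofs of Section 4

We first show that $F$ dominates the error terms uniformly in $\mu$ and $T$.

**Lemma 5.** *There is an absolute constant $c_2>0$ such that $F(\mu,v,T)\ge c_2\,\mathcal E(d_{\mathcal K}v)$ whenever $d_{\mathcal K}\ge1/c_1$.*

*Proof.* For $\mu=0$, we have $F=\mathcal E(d_{\mathcal K}v)$. For $\mu>0$, put $r=\mu\sqrt{T/v}$ and $y=r^2D^2/d_{\mathcal K}$, so that $rw(\mathcal K)=d_{\mathcal K}\sqrt y$. We must prove

$$\ln\mathcal W(r)\ge c_2\,d_{\mathcal K}\min\{\sqrt y,\ \ln(3+y)\}.$$

By Fact 1 and Jensen's inequality,

$$\ln\mathcal W(r)\ge rw(\mathcal K)-\frac{r^2D^2}2=d_{\mathcal K}\Big(\sqrt y-\frac y2\Big).$$

This settles $y\le1$. By the monotonicity of $\mathcal W$, it also gives $\ln\mathcal W(r)\ge d_{\mathcal K}/2$ for $y\ge1$, which settles $1\le y\le100$.

For $y\ge100$, take $j=\lfloor c_1d_{\mathcal K}\rfloor\ge c_1d_{\mathcal K}/2$ and keep only the $j$-th term of $\mathcal W$. Fact 5 and $j!\le j^j\le d_{\mathcal K}^j$ give

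$$\mathcal W(r)\ge0.99\,\frac{(rw(\mathcal K)/2)^j}{j!}\ge0.99\Big(\frac{\sqrt y}2\Big)^j.$$

Hence $\ln\mathcal W(r)\ge\frac j4\ln(3+y)$. □

**Proof of Theorem 3**

Let $v=2G^2/C$. Since $Ch\ge\ln2$, a large $c$ makes Lemma 5 applicable. With Fact 6(iii), it gives

$$F\ge\frac{c_2}2\sqrt{\frac{2d_{\mathcal K}}{Ch}}\;\mathcal E(hG^2)\ge c_2\sqrt{\frac c2}\;\mathcal E(hG^2). \tag{13}$$

Apply Theorem 1 with $k=\lambda$ and $\varepsilon/2$. For large $c$, (13) bounds its error term by $\varepsilon F/2$. This proves both upper bounds, for every $T$.

For the lower bounds, we apply Theorem 2 with a small parameter $\varepsilon'$, depending only on $\varepsilon$, and a set $A$ with $C_A=C$. Since $v\le3hG^2$, we have $3\mathcal E(v)\le9\mathcal E(hG^2)$. By (13), this is at most $\varepsilon'F$ for large $c$.

Keeping the first two terms of $\mathcal W$ gives

$$F\ge\frac v\mu\ln\Big(1+\mu\,w(\mathcal K)\sqrt{T/v}\Big).$$

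The right side is nonincreasing in $\mu$, and at $\mu=G/D$ it tends to infinity with $T$. There is thus a $T_0\ge\ell$, independent of $\mu\in[0,G/D]$, beyond which $15\,\ell d^{3/2}GD\le\varepsilon'F$. For $T\ge T_0$,

$$\frac{\mathrm R^*(T)}N\ge\Big(\frac{\theta^2}{1+\varepsilon'}-2\varepsilon'\Big)F.$$

(i) Let $j$ have minimum degree, and take $A=\mathcal V\setminus\{j\}$. Then $C_A=C$ and $\theta\ge1-3/c-\varepsilon'$. The coefficient is at least $1-\varepsilon$ for small $\varepsilon'$ and large $c$.

(ii) Let $A$ be the larger side of a minimum edge cut, and take any $j\notin A$. Then $C_A=C$ and $\theta\ge1/4-\varepsilon'$. The coefficient is at least $1/20$ for small $\varepsilon'$. □
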